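# On the Local Convergence of Robust Clustering of Temporal Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Fang and Yu (2024) cluster contaminated event streams by a gradient EM algorithm reweighted with a Catoni influence function. Their main theorem asserts local linear convergence up to an explicit statistical error. We give a short, self-contained proof. An elementary inequality between the influence function and its derivative shows that the weights are close to the true class indicators, and Doob's inequalities make this comparison uniform in the parameter. Each iteration is therefore a perturbed gradient step on a fixed concave function. We obtain the same learning rate and contraction factor, with a simpler error bound. The original statement omits some side conditions. We make them explicit and show by examples that it fails without them.

## 1 Introduction

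Purchase records, television logs and listening histories are all event streams, and a basic task is to group users whose streams look alike. Some methods compare streams through a distance (Berndt and Clifford, 1994), while others fit a mixture of point processes (Xu and Zha, 2017). Zhang, Fang and Yu (2024), henceforth ZFY, combine the two in order to handle outliers. Their central guarantee, Theorem 4, is the local linear convergence of the model-based stage. All our numbering and comments refer to the arXiv version of May 2024.

Convergence proofs for gradient EM fall into two groups. The first studies a population iteration, proves that it is stable under changes of the E-step, and then transfers the result to the sample (Balakrishnan et al., 2017; Yan et al., 2017). ZFY follow this route. They use eleven lemmas, a gradient stability theorem, and a deviation bound for Catoni's estimator from Bhatt et al. (2022). The second group exploits the fact that, under separation, the posterior probabilities nearly equal the true labels (Dasgupta and Schulman, 2007; Kwon and Caramanis, 2020). Ghosh (2026) applies this idea directly to the sample iteration, with fresh data at each step and without robust weights.

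We borrow the idea of the second group. We also treat a robust gradient as an inexact population gradient, as in Prasad et al. (2020). The remaining difficulty is that the Catoni weights depend on an implicitly defined location estimate, which in turn depends on every stream and on the current parameter.

Our contributions are as follows. (a) We remove this difficulty with a deterministic lemma based on the inequality $\phi'\ge 1-|\phi|/\sup|\phi|$. The same lemma handles both the sample gradient and the population Hessian. (b) We deduce the convergence theorem without differentiating the E-step, and without matrix concentration, sample splitting or any earlier result on Catoni's estimator. (c) We identify the side conditions that the original statement needs.

Sections 2 and 3 recall the model and the algorithm. Section 4 states the results, Section 5 gives the examples, and Section 6 concludes. The proofs are in the supplementary.

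## 2 Preliminary

### 2.1 Data Format

We observe streams $S_1,\dots,S_N$ over $L$ periods of length $T$. Stream $S_n$ has $M_n$ events and a hidden label $Z_n\in\{0,1,\dots,K\}$. The $\eta N$ outliers have label $0$. They are arbitrary and may depend on the inliers.

The inliers are independent. Each has label $k\in[K]$ with probability $\pi_k^*>0$, and is then a Poisson process with $T$-periodic intensity $\lambda_k^*$. We write $p_k$ for the fraction of the $N$ streams with label $k$, and $\mathbb E_S$ for expectation over a fresh inlier.

### 2.2 Robustness

Put $A=1.5+\log 5$. ZFY use the odd influence function, of the type introduced by Catoni (2012), given by

$$
\phi(x)=\begin{cases}\log(1+x+x^2/2), & 0\le x\le 2,\\ A-\frac{0.032}{9}(9.5-x)^3, & 2<x\le 9.5,\\ A, & x>9.5.\end{cases}
$$

It is twice continuously differentiable, with $|\phi|\le A$, $0\le\phi'\le1$ and $|\phi''|\le 1$.

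### 2.3 Clustering

Let $\kappa=(\kappa_1,\dots,\kappa_H)^\top$ be the periodic cubic B-splines. They are nonnegative and linearly independent, and they sum to one. The working intensity is $\lambda_B=B^\top\kappa$, and the true intensities need not have this form. The log-likelihood per period of a stream $S=(t_1,\dots,t_M)$ and its mean in class $k$ are

$$
\ell(S,B)=\frac1L\sum_{i=1}^M\log\lambda_B(t_i)-\int_0^T\lambda_B,
\qquad
F_k(B)=\int_0^T(\lambda_k^*\log\lambda_B-\lambda_B).
$$

Throughout, $\nabla$ acts on $B$, and $\|\cdot\|$ is the Euclidean or operator norm.

## 3 Robust Clustering Algorithm

Given $\mathbf B=(B_1,\dots,B_K)$ and mixing weights $\pi$, the **E-step** computes the responsibilities

$$
r_k(S)=\frac{\pi_k e^{L\ell(S,B_k)}}{\sum_j\pi_j e^{L\ell(S,B_j)}}.
$$

For a tuning parameter $\rho>0$, the **M-step** finds $\hat\mu_k$ from

$$
\sum_{n=1}^N r_k(S_n)\,\phi\big(\rho\{\ell(S_n,B_k)-\hat\mu_k\}\big)=0. \tag{1}
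$$

It then forms the weights $u_{nk}=r_k(S_n)\phi'(\rho\{\ell(S_n,B_k)-\hat\mu_k\})$ and sets

$$
\varrho_k=\frac{\sum_n u_{nk}\nabla\ell(S_n,B_k)}{\sum_n u_{nk}},\qquad
B_k^+=B_k+\mathrm{lr}\cdot\varrho_k,\qquad
\pi_k^+=\frac1N\sum_n r_k(S_n). \tag{2}
$$

Here $\varrho_k$ is the gradient of $\hat\mu_k$ with the responsibilities held fixed; see also Fang et al. (2023). The update is printed in ZFY with a minus sign. The objective is to be maximized, so we use the plus sign, as does the final estimate in their proof.

## 4 Theoretical results

**Assumption 1.** For each $k$, $F_k$ has a maximizer $B_k^*$ in the parameter space $\{B:\lambda_B\ge0,\ \|B\|_1<\Omega_B\}$.

**Assumption 2.** We have $0<\tau\le\lambda_k^*(t)\le\Omega$ for all $k$ and $t$.

**Assumption 3.** There is $C_{gap}>0$ with $F_k(B_k^*)-F_k(B_j^*)\ge C_{gap}$ for all $j\ne k$.

These correspond to Assumptions 3–5 of ZFY and their definition of $B_k^*$. Remark 1 in the supplementary covers sign constraints on the coefficients.

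Put $g=C_{gap}/8$. For a radius $a>0$, let

$$
\mathcal B_k=\{B:\|B-B_k^*\|\le a\},\qquad
\mathcal N=\{(\mathbf B,\pi):B_k\in\mathcal B_k,\ \pi_k\ge e^{-gL}\text{ for all }k\}.
$$

Any fixed positive mixing weights qualify once $L$ is large.

The learning rate is defined through the population version of (1). Let $r_k^*$ be the responsibility at $(\mathbf B^*,\pi^*)$, and let $\mu_k(B)$ solve

$$
\mathbb E_S\big[r_k^*(S)\,\phi(\rho\{\ell(S,B)-\mu_k(B)\})\big]=0. \tag{3}
$$

Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $-\nabla^2\mu_k(B)$. They may be taken at any one point of $\mathcal B_k$ or over the whole ball, and our results hold either way. Set $\mathrm{lr}=2/(\lambda_{\max}+\lambda_{\min})$ and $\gamma=\lambda_{\min}/4$.

Write $\bar m_c=\max_k\int_0^T\lambda_k^*$. Theorem 4 of ZFY asserts that there is a radius $a>0$ with

$$
C_{gap}-2a-3\bar m_c\log\{(\tau+a/T)/\tau\}>0 \tag{4}
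$$

within which, for large $L$ and $\eta<1/(4A)$,

$$
\|B_k^+-B_k^*\|\le\frac{\lambda_{\max}-\lambda_{\min}+2\gamma}{\lambda_{\max}+\lambda_{\min}}\,\|B_k-B_k^*\|+\epsilon. \tag{5}
$$

The asserted error is $\epsilon=O_p(\bar\epsilon)$, where, for a constant $G>0$,

$$
\bar\epsilon=\frac{Le^{-GL}}{\sqrt N}+(\rho+1)\Big(\frac1{\sqrt{NL}}+\frac\rho L+\frac{\log N}{\rho N}+\frac\eta\rho\Big).
$$

We first give a finite-sample result. Let $m_{out}$ be the largest value of $M_n/L$ among the outliers that receive a positive weight in the current step, with $m_{out}=0$ if there are none.

**Theorem 1.** *Let Assumptions 1–3 hold and fix $p_0\in(0,\min_k\pi_k^*/4]$. There are positive constants $a,c,C,G,L_0$, depending only on the model and $p_0$, such that (4) holds and the following is true conditionally on the labels. Suppose that $L\ge L_0$ and*

$$
\rho\le c\sqrt L,\qquad \eta\le\min_k p_k-p_0. \tag{6}
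$$

*Then $1/C\le\lambda_{\min}\le\lambda_{\max}\le C$. With probability at least $1-C(1+\rho^2)/(NL)$, simultaneously for all $k$ and all $(\mathbf B,\pi)\in\mathcal N$, the update is well defined and satisfies (5) with $\epsilon=R+C\eta\,m_{out}$. The random variable $R\ge0$ does not depend on $(\mathbf B,\pi)$, and*

$$
\mathbb ER\le C\Big(\frac1{\sqrt{NL}}+\frac\rho L+\eta+e^{-GL}\Big). \tag{7}
$$

Since $p_0$ may be small, the outliers may be nearly as numerous as the smallest class. The original theorem follows, with its side conditions written out.

**Theorem 2 (Theorem 4 of ZFY).** *Let Assumptions 1–3 hold, with the constants of Theorem 1. Let $N\to\infty$, where $L\ge L_0$, $\rho>0$ and $\eta<1/(4A)$ may vary with $N$. Let the current iterate be any point of $\mathcal N$, possibly data-dependent, with $m_{out}=O_p(1+1/\rho)$. Then (5) holds with $\epsilon=O_p(\bar\epsilon)$ in each of the following cases.*

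*(i) Condition (6) holds and $e^{-GL}=O(\bar\epsilon)$.*

*(ii) We have $\log N\le GL$, and the algorithm is well posed: the update is defined and $\lambda_{\min}$ is bounded away from zero. Condition (6) is not required.*

The condition on $m_{out}$ is weaker than one used in the proof of ZFY's Lemma 13, where outliers with positive weight are taken to have bounded gradients. That amounts to $m_{out}=O_p(1)$, because $\mathbf 1^\top\nabla\ell=L^{-1}\sum_i1/\lambda_B(t_i)-T$.

Condition (6) holds with probability tending to one whenever $\bar\epsilon\to0$, since $\bar\epsilon\ge\rho^2/L+\eta$. The condition $e^{-GL}=O(\bar\epsilon)$ holds if $\rho\ge Le^{-GL}$ or $\log N\le GL$. It therefore excludes only the case in which $\rho$ is exponentially small and $N$ is exponentially large.

In some models the condition on $m_{out}$ is automatic.

**Proposition 1.** *Suppose that no $\lambda_{B_k^*}$ takes the value $1$. Then $a$ can be chosen so that, on the event of Theorem 1, $m_{out}\le C(1+1/\rho)$ throughout $\mathcal N$, whatever the outliers are.*

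Because Theorem 1 is uniform, it can be iterated on the same data.

**Corollary 1.** *Let $q<1$ be the largest of the contraction factors in (5). On the event of Theorem 1, suppose that $m_{out}\le m$ throughout $\mathcal N$ and that $\epsilon:=R+C\eta m\le(1-q)a$. Then iterates started in $\mathcal N$ stay there, and $\|B_k^{(t)}-B_k^*\|\le q^ta+\epsilon/(1-q)$ for all $k$ and $t$.*

## 5 Examples

The following examples show that the side conditions cannot simply be deleted. They are not used in the proofs. We take $T=1$. In the first three, lr lies between positive constants, as the proof of Theorem 1 shows whenever $\rho\le c\sqrt L$.

**Example 1 (outliers with many events).** Let $K=1$, $\lambda_1^*\equiv1$, $\rho=1$ and $B_1=B_1^*=\mathbf 1$. Every stream has $\ell(S,\mathbf 1)=-1$, so all weights equal one. If each outlier has $mL$ events, then

$$
\mathbf 1^\top\varrho_1=\eta(m-1)+O_p\big((NL)^{-1/2}\big).
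$$

As $m$ is arbitrary, no bound free of $m_{out}$ can hold in general.

**Example 2 (the exponential term).** Let $K=2$, $\lambda_1^*\equiv1$, $\lambda_2^*\equiv2$, $\pi=\pi^*=(1/2,1/2)$ and $\eta=0$. Take $B_1=B_1^*=\mathbf 1$ and $B_2=\theta\mathbf 1$. Fix a large $L$ and let $N\to\infty$ with $\rho=N^{-1/2}$, so that $\bar\epsilon\to0$. As in Example 1, the Catoni factors for class 1 equal one. Hence $\mathbf 1^\top\varrho_1\to h(\theta)/\mathbb E_Sr_1$, where

$$
h(\theta)=\mathbb E_S\,\frac{M/L-1}{1+\theta^Me^{-L(\theta-1)}}.
$$

The function $h$ is continuous and $h(1)=1/4$. It is analytic on $(1,\infty)$, because on a small complex neighborhood of any such point the denominators are bounded away from zero uniformly in $M$. So $h(\theta)\ne0$ for some $\theta$ arbitrarily close to $2$. For this $\theta$, $\|B_1^+-B_1^*\|$ does not tend to zero, and (5) fails with $\epsilon=O_p(\bar\epsilon)$. Letting $N$ grow fast enough gives the same failure as $L\to\infty$.

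**Example 3 (an outnumbered class).** Keep these intensities, and take $\pi^*=(0.99,0.01)$, $\eta=0.05$, $\rho=1$ and $(\mathbf B,\pi)=(\mathbf B^*,\pi^*)$. Fix a large $L$ and let $N\to\infty$. We make $j$ outliers crowded with events and leave the others empty. Write $\sum'$ for the sum over all streams that are not crowded.

With probability tending to one, $\sum' r_2(S_n)-j$ exceeds $3$ at $j=0$ and is negative at $j=\eta N$. It decreases in steps of at most $2$, so after seeing the inliers we can choose $j$ to put it in $[1,3]$. Give the crowded streams so many events that their total responsibility exceeds $j-1$ and their values of $\ell(\cdot,B_2)$ exceed all others by more than $19$. At any root of (1) they then have $\phi=A$ and weight zero, and

$$
{\sum}' r_2(S_n)\{A+\phi(\ell(S_n,B_2)-\hat\mu_2)\}\le4A.
$$

The inliers with $\ell\ge\hat\mu_2$ thus have total responsibility at most $4$, which forces $\hat\mu_2\to\infty$. Only inliers with $M_n/L\to\infty$ can receive positive weight. So the update is undefined or unbounded, although no outlier has positive weight in class 2 and $\bar\epsilon$ is bounded.

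**Example 4 (very large $\rho$).** Let $K=1$ and let $N$ be even. If the two middle log-likelihoods differ by more than $19/\rho$, all weights vanish and (2) reads $0/0$.

## 6 Conclusion

Local convergence of the robust algorithm follows from comparing its weights with the class indicators. Two questions remain. (i) We make no claim when $\rho>c\sqrt L$ and $\log N>GL$ hold together. There the asserted error $\bar\epsilon$ is at least $c^2$, so a useful result would need a different bound. (ii) Example 1 suggests letting the weights depend on the number of events as well as on the likelihood, which might remove $m_{out}$ from the bound.

---

# Supplementary

## A Supporting Results on Catoni's Influence Function

**Lemma 1.** *For all real $x$, $1-\phi'(x)\le|\phi(x)|/A$.*

**Proof of Lemma 1.** By symmetry, let $x\ge0$. On $[0,2]$ the function $\phi$ is concave, so $\phi(x)\ge x(\log5)/2\ge Ax/4$. Also $1-\phi'(x)=x^2/(2+2x+x^2)\le x/4$. On $[2,9.5]$ we have $A-\phi(x)=\phi'(x)(9.5-x)/3\le A\phi'(x)$. Beyond $9.5$ both sides equal one. ∎

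The next lemma is the key step. We write $Qf=\int f\,dQ$.

**Lemma 2.** *Let $Q$ be a probability measure. Let $\chi\in\{0,1\}$, $r\in[0,1]$ and $x\in\mathbb R$ be integrable functions with $p=Q\chi>0$. Suppose that the number $y$ solves $Q[r\phi(x-y)]=0$. Put $u=r\phi'(x-y)$ and $d=|r-\chi|+\chi|x|$. Then*

$$
|\phi(y)|\le A\,\frac{Qd}{p},\qquad |u-\chi|\le d+\chi\,\frac{Qd}{p},\qquad Qu\ge p-Qd-Q[\chi d].
$$

**Proof of Lemma 2.** Since $\phi$ is odd, the equation for $y$ gives

$$
p\,\phi(y)=Q[(r-\chi)\phi(x-y)]+Q[\chi\{\phi(x-y)-\phi(-y)\}].
$$

The first claim follows because $\phi$ is 1-Lipschitz and bounded by $A\ge1$. Lemma 1 now yields

$$
0\le 1-\phi'(x-y)\le\frac{|x|+|\phi(y)|}{A}\le|x|+\frac{Qd}{p}.
$$

Inserting this in $u-\chi=(r-\chi)\phi'(x-y)-\chi\{1-\phi'(x-y)\}$ proves the second claim. The third follows from $Qu\ge Q[\chi u]\ge p-Q[\chi|u-\chi|]$. ∎

## B Proof of Theorem 1

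**Overview.** Lemma 3 bounds the fluctuation of one stream uniformly in the parameter. Applying Lemma 2 to the population shows that $\nabla^2\mu_k$ is close to $\nabla^2F_k$ (Lemma 4). Applying it to the sample shows that $\varrho_k$ is close to $\nabla F_k$ (Lemma 5). The constant $C$ may change from line to line.

**Choice of the radius.** For small $s>0$ we have $F_k(B_k^*+s\mathbf 1)-F_k(B_k^*)\le0$. Dividing by $s$ and using Fatou's lemma gives $\tau\int_0^T1/\lambda_{B_k^*}\le T$. A nonnegative Lipschitz function with a zero has a non-integrable reciprocal, so $\lambda_{B_k^*}>0$. Thus $B_k^*$ is an interior point and $\nabla F_k(B_k^*)=0$.

The matrices $-\nabla^2F_k(B_k^*)=\int_0^T\lambda_k^*\kappa\kappa^\top/\lambda_{B_k^*}^2$ are positive definite. Let $\sigma>0$ be the least of their eigenvalues. By continuity we can fix $a>0$ such that (4) holds and, for all $B\in\mathcal B_k$ and $B'\in\mathcal B_j$ with $j\ne k$,

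$$
\min_t\lambda_B(t)>0,\qquad F_k(B)-F_k(B')\ge4g,\qquad \|\nabla^2F_k(B)-\nabla^2F_k(B_k^*)\|\le\frac\sigma{20}. \tag{8}
$$

**Lemma 3.** *There are constants $C,G>0$ such that the following holds for every $L\ge1$. For an inlier $S$ of class $j$, there are functions $\xi,\Delta\ge0$ of $S$ with $\mathbb E\xi^2\le C/L$ and $\mathbb E\Delta^2\le Ce^{-2GL}$ such that*

$$
\|\nabla^i\ell(S,B)-\nabla^iF_j(B)\|\le\xi\quad(i=0,1,2),\qquad |r_k(S)-\mathbf 1\{k=j\}|\le\Delta
$$

*for all $B\in\mathcal B_1\cup\dots\cup\mathcal B_K$, all $(\mathbf B,\pi)\in\mathcal N$ and all $k$.*

**Proof of Lemma 3.** Reducing the event times modulo $T$ gives a Poisson counting process $Y$ on $[0,T]$ with intensity $L\lambda_j^*$. So $D(t)=Y(t)/L-\int_0^t\lambda_j^*$ is a martingale. Integration by parts gives

$$
\ell(S,B)-F_j(B)=\int_0^T\log\lambda_B\,dD=D(T)\log\lambda_B(T)-\int_0^TD(t)\,\partial_t\log\lambda_B(t)\,dt.
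$$

By (8) and compactness, $\log\lambda_B$, $\partial_t\log\lambda_B$ and their first two derivatives in $B$ are bounded. The bounds on $\nabla^i\ell-\nabla^iF_j$ therefore hold with $\xi=C_0\sup_t|D(t)|$ for a constant $C_0$.

Doob's inequalities state that a nonnegative right-continuous submartingale $X$ on $[0,T]$ satisfies $\mathbb E\sup_t X_t^2\le4\mathbb EX_T^2$ and $\mathbb P(\sup_t X_t\ge s)\le\mathbb EX_T/s$ (Revuz and Yor, 1999, Chapter II). The first, applied to $|D|$, gives $\mathbb E\xi^2\le4C_0^2\Omega T/L$.

For $0<\theta\le1$ we have $e^{\pm\theta}-1\mp\theta\le\theta^2$, and so $\mathbb Ee^{\pm\theta LD(T)}\le e^{L\Omega T\theta^2}$. The second inequality, applied to $e^{\pm\theta LD}$, gives

$$
\mathbb P(\xi>g)\le2\exp\{-L(\theta g/C_0-\Omega T\theta^2)\}=:2e^{-2GL},
$$

where $\theta$ is fixed small enough that $0<G\le g$.

If $\xi\le g$, then (8) gives $\ell(S,B_j)-\ell(S,B_k)\ge2g$ for every $k\ne j$. Hence $r_k(S)\le e^{-2gL}/\pi_j\le e^{-gL}$ for these $k$. The responsibilities sum to one, so we may take $\Delta=Ke^{-gL}+\mathbf 1\{\xi>g\}$. ∎

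Now fix $k$ and $B\in\mathcal B_k$. In both applications of Lemma 2 we use

$$
\chi=\mathbf 1\{Z=k\},\qquad x=\rho\{\ell(S,B)-F_k(B)\},\qquad v_i=\nabla^i\ell(S,B)-\nabla^iF_k(B),
$$

and $r$ is the responsibility of class $k$ at a point of $\mathcal N$. By Lemma 3, every inlier satisfies

$$
d\le\omega:=\Delta+\rho\xi,\qquad \|v_i\|\le\xi+C(1-\chi)\quad(i=1,2),\qquad \mathbb E\omega^2\le C\Big(e^{-2GL}+\frac{\rho^2}{L}\Big). \tag{9}
$$

Choose $c\le1$ and $L_0$ so that, for $\rho\le c\sqrt L$ and $L\ge L_0$, we have $\mathbb E\omega\le p_0/8$ in every class and $e^{-gL}\le p_0/2$.

**Lemma 4.** *If $L\ge L_0$ and $\rho\le c\sqrt L$, then $\mu_k$ is well defined and twice continuously differentiable on $\mathcal B_k$, and $\|\nabla^2\mu_k-\nabla^2F_k\|\le C/\sqrt L$ there.*

**Proof of Lemma 4.** Let $Q$ be the law of a labelled inlier, and let $r=r_k^*$. The left side of (3) is continuous and nonincreasing in $\mu_k$, and it changes sign. At any root, put $y=\rho\{\mu_k-F_k(B)\}$. The derivative in $\mu_k$ there is $-\rho Qu$, and Lemma 2 gives

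$$
Qu\ge\pi_k^*-2Q\omega\ge p_0/2.
$$

So the root is unique, and it is $C^2$ in $B$ by the implicit function theorem. Differentiation under $Q$ is justified by (9). Differentiating (3) once and twice gives

$$
\nabla\mu_k-\nabla F_k=\frac{Q[uv_1]}{Qu}=:\bar v,
$$

$$
\nabla^2\mu_k-\nabla^2F_k=\frac{Q[uv_2]+\rho\,Q[r\phi''(x-y)(v_1-\bar v)(v_1-\bar v)^\top]}{Qu}.
$$

Since $r(1-\chi)\le\Delta$, (9) yields $Q[r\|v_i\|^2]\le2Q[\xi^2]+C\,Q\Delta\le C/L$. As $0\le u\le r$, the Cauchy–Schwarz inequality bounds both $\|\bar v\|$ and $\|Q[uv_2]\|$ by $C/\sqrt L$. The remaining term in the numerator has norm at most $C\rho/L\le C/\sqrt L$. ∎

**Lemma 5.** *Let $L\ge L_0$ and let (6) hold. With probability at least $1-C(1+\rho^2)/(NL)$, for all $k$ and all $(\mathbf B,\pi)\in\mathcal N$, equation (1) has a unique root, $N^{-1}\sum_nu_{nk}\ge p_0/2$, and*

$$
\|\varrho_k-\nabla F_k(B_k)\|\le R+C\eta\,m_{out}.
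$$

*Here $R$ does not depend on $(\mathbf B,\pi)$ and satisfies (7).*

**Proof of Lemma 5.** Let $Q$ be the empirical distribution of the $N$ labelled streams. Take $B=B_k$, $r=r_k$ and $y=\rho\{\hat\mu_k-F_k(B_k)\}$ for any root of (1). Set $\xi=\Delta=\omega=0$ on outliers. An outlier has $\chi=0$ and $d\le1$, so

$$
Qd\le\eta+Q\omega,\qquad Q[\chi d]\le Q\omega.
$$

By Chebyshev's inequality and (9), the event $\{Q\omega\le p_0/4\}$ has the stated probability. It does not involve $k$ or $(\mathbf B,\pi)$. On this event, Lemma 2 and (6) give

$$
Qu\ge p_k-\eta-2Q\omega\ge p_0/2.
$$

As in Lemma 4, the root exists and is unique. Now write

$$
(Qu)\{\varrho_k-\nabla F_k(B_k)\}=Q[\chi v_1]+Q[(u-\chi)v_1\mathbf 1\{Z\ne0\}]+Q[uv_1\mathbf 1\{Z=0\}].
$$

*First term.* Concatenate the streams of class $k$. The result is one stream of class $k$ with $Np_kL$ periods, whose log-likelihood per period is the average of theirs. By Lemma 3, the first term has norm at most the variable $\xi$ of this long stream. Its mean is at most $C/\sqrt{NL}$.

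*Second term.* For an inlier, Lemma 2 gives $|u-\chi|\le\Delta+\chi(\rho\xi+Qd/p_k)$. By (9), the second term has norm at most

$$
Q[\Delta(\xi+C)]+\rho\,Q[\xi^2]+(\eta+Q\omega)\,Q\xi/p_0.
$$

By Cauchy–Schwarz, Lemma 3 and (9), the mean of this bound is at most $C(e^{-GL}+\rho/L+\eta)$.

*Third term.* Any stream with $M$ events has $\|v_1\|\le C(1+M/L)$. So the third term has norm at most $C\eta(1+m_{out})$.

Apart from $m_{out}$, none of these bounds depends on $(\mathbf B,\pi)$. Multiplying them by $2/p_0$ and summing over $k$ proves the lemma. ∎

**Proof of Theorem 1.** Increase $L_0$ so that the bound in Lemma 4 is at most $\sigma/20$. By (8), each matrix $-\nabla^2\mu_k(B)$ with $B\in\mathcal B_k$ is then within $\sigma/10$ of $-\nabla^2F_k(B_k^*)$. Hence $0.9\,\sigma\le\lambda_{\min}\le\lambda_{\max}\le C$.

Since $\nabla F_k(B_k^*)=0$, we have $\nabla F_k(B_k)=-J(B_k-B_k^*)$, where

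$$
J=-\int_0^1\nabla^2F_k\big(B_k^*+s(B_k-B_k^*)\big)\,ds.
$$

The symmetric matrix $J$ is within $\sigma/20$ of $-\nabla^2F_k(B_k^*)$. It is therefore within $3\sigma/20\le\gamma$ of each $-\nabla^2\mu_k(B)$. So its eigenvalues lie in $[\lambda_{\min}-\gamma,\lambda_{\max}+\gamma]$, and

$$
\|I-\mathrm{lr}\cdot J\|\le\frac{\lambda_{\max}-\lambda_{\min}+2\gamma}{\lambda_{\max}+\lambda_{\min}}.
$$

Finally,

$$
B_k^+-B_k^*=(I-\mathrm{lr}\cdot J)(B_k-B_k^*)+\mathrm{lr}\cdot\{\varrho_k-\nabla F_k(B_k)\}.
$$

Lemma 5 and $\mathrm{lr}\le C$ give (5), after multiplying $R$ by a constant. ∎

**Remark 1.** Suppose that the coefficients are required to be nonnegative. Nothing changes unless this constraint is active at $B_k^*$. In that case the update should be followed by the projection $\Pi$ onto the nonnegative orthant. The same proof applies, because $\Pi$ is nonexpansive, $B_k^*=\Pi(B_k^*+\mathrm{lr}\cdot\nabla F_k(B_k^*))$, and $\nabla F_k(B_k)-\nabla F_k(B_k^*)=-J(B_k-B_k^*)$.

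## C Proof of Theorem 2, Proposition 1 and Corollary 1

**Proof of Theorem 2.** Case (i) follows from Theorem 1 and Markov's inequality, since

$$
\frac1{\sqrt{NL}}+\frac\rho L+\eta\Big(1+\frac1\rho\Big)\le\bar\epsilon.
$$

In case (ii) we have $e^{-GL}\le C/\sqrt{NL}$, so the same argument applies whenever (6) holds. With probability tending to one, $\min_kp_k\ge2p_0$. If (6) then fails, either $\rho>c\sqrt L$ or $\eta>p_0$. In both cases $1+1/\rho\le C\bar\epsilon$, so a crude bound suffices.

The vector $\varrho_k$ is a convex combination of the gradients of streams with positive weight. Therefore

$$
\|\varrho_k\|\le C\Big(1+m_{out}+\max_{Z_n\ne0}M_n/L\Big).
$$

An inlier has $\mathbb Ee^{M_n}\le e^{2\Omega TL}$, so the maximum exceeds $s$ with probability at most $Ne^{(2\Omega T-s)L}$. As $\log N\le GL$, the maximum is $O_p(1)$. Since lr is bounded,

$$
\|B_k^+-B_k^*\|\le a+\mathrm{lr}\cdot\|\varrho_k\|=O_p(1+1/\rho)=O_p(\bar\epsilon). \qquad ∎
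$$

**Proof of Proposition 1.** Shrink $a$ so that $\log\lambda_B(t)$ has one sign and is bounded away from zero on $\mathcal B_k\times[0,T]$. Then every stream satisfies $M/L\le C(1+|\ell(S,B_k)|)$. In the proof of Lemma 5 we have $Qd<p_k$, so Lemma 2 gives $|\phi(y)|<A$, that is, $|y|<9.5$. A stream with positive weight has $|x-y|<9.5$. Hence $|\ell(S,B_k)-F_k(B_k)|<19/\rho$, and the claim follows. ∎

**Proof of Corollary 1.** By (5), $\|B_k^+-B_k^*\|\le qa+\epsilon\le a$. By Lemma 5, $\pi_k^+\ge N^{-1}\sum_nu_{nk}\ge p_0/2\ge e^{-gL}$. So the update maps $\mathcal N$ into itself, and iterating (5) gives the bound. ∎
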